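# THE FORGETRON MISTAKE BOUND: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Forgetron of Dekel, Shalev-Shwartz, and Singer is a kernel Perceptron that stays within a memory budget by shrinking its hypothesis and discarding old examples. We give a short, self-contained proof of its mistake bound, with the original algorithms, assumptions, and constants. The proof covers the basic, self-tuned, and greedy versions. Its main step shows that the cumulative shrinking of the self-tuned algorithm never outpaces a fixed geometric rate. This step needs only the sum of a geometric series, and it replaces the case analysis on the norm of the hypothesis on which the original proof rests. As a by-product, the self-tuned and greedy versions compete with a ball of hypotheses whose radius is more than four times the original one.

**Key words.** online classification, memory budget, kernel Perceptron, mistake bounds

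**AMS subject classifications.** 68T05, 68Q32

## 1. Introduction

The kernel version of the Perceptron [6] stores one more example after every mistake, so its memory and its prediction time can grow without limit. Crammer, Kandola, and Singer [2] proposed to cap the number of stored examples by a budget $B$. Dekel, Shalev-Shwartz, and Singer [3, 4] then proved a mistake bound under such a cap. Their algorithm, the Forgetron, scales down its hypothesis so that old examples become cheap to remove. Their main result [4, Thm. 6.2] concerns the *self-tuned* Forgetron, which shrinks only as much as necessary. They obtain the same bound for a basic version [4, Thm. 5.1] and a greedy version [4, Sec. 7].

The closest earlier simplification is due to Sutskever [7]. He views removal as a form of $L_2$ regularization, reduces the problem to online convex optimization, and applies a variant of Zinkevich's theorem [8] that tolerates incorrect gradients. He describes the resulting bounds as similar to the original ones. Other work changes the algorithm. Cavallanti, Cesa-Bianchi, and Gentile [1] remove a random example, and Liao et al. [5] remove half of the examples at once. Both methods handle competitors of norm proportional to $\sqrt{B}$.

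In this paper we keep the algorithms of [4] as they are and prove exactly their bound. The difficulty is that the self-tuned algorithm chooses its shrinking coefficients from the data, and a single coefficient may be small. We bound the *product* of the coefficients by looking at the first round on which it falls below a fixed geometric sequence. On that round, all of the weights are dominated by this sequence. Removing the oldest example is then so cheap that the algorithm would have chosen to shrink less. The rest of the proof is the usual telescoping argument for the Perceptron.

Sec. 2 fixes the notation, and Sec. 3 accounts for the three steps of an update. We treat the basic Forgetron in Sec. 4, the self-tuned Forgetron in Sec. 5, and greedy removal in Sec. 6. The last two do not depend on Sec. 4. In Sec. 7 we compare the proof with its predecessors.

## 2. Problem Setting

Let $K$ be a symmetric positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_K$. Throughout, $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ is an arbitrary sequence of examples with $y_t\in\{-1,+1\}$ and $K(\mathbf x_t,\mathbf x_t)\le 1$. Put $z_t=y_tK(\mathbf x_t,\cdot)$, so that $\|z_t\|\le1$ and $\langle f,z_t\rangle=y_tf(\mathbf x_t)$ for every $f\in\mathcal H_K$. The hinge-loss of a competitor $g\in\mathcal H_K$ on round $t$ is $\ell_t^\star=\max\{0,\,1-\langle g,z_t\rangle\}$. Given the budget $B$, we write

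$$
n=B+1,\qquad U=\frac14\sqrt{\frac{n}{\log n}},\qquad \rho=n^{-1/n},
$$

where the logarithm is natural. These constants satisfy

$$
U^2\log(1/\rho)=\frac1{16}. \tag{2.1}
$$

The algorithm starts with the hypothesis $f_1=0$ and the active set $I_1=\emptyset$. Round $t$ counts as a mistake if $\langle f_t,z_t\rangle\le0$, and $M$ denotes the number of mistakes. The other rounds leave the state of the algorithm unchanged, and deleting them cannot increase $\sum_t\ell_t^\star$. We therefore assume that *every round is a mistake*, so that $T=M$.

Each version of the Forgetron performs a Perceptron step, a shrinking step, and a removal step:

$$
f_t'=f_t+z_t,\qquad f_t''=\phi_tf_t',\qquad f_{t+1}=f_t''-\lambda_tz_{r_t}.
$$

Here $\phi_t\in(0,1]$ is the shrinking coefficient. Setting $P_0=1$, $P_t=\phi_1\cdots\phi_t$, and $I_t'=I_t\cup\{t\}$, we have

$$
f_t''=\sum_{i\in I_t'}\frac{P_t}{P_{i-1}}\,z_i. \tag{2.2}
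$$

For $t\le B$ nothing is removed. In this case $I_{t+1}=I_t'$ and $\lambda_t=0$, and terms involving $r_t$ are read as zero. For $t>B$ the set $I_t'$ has $n$ elements. The algorithm picks $r_t\in I_t$ and sets $I_{t+1}=I_t'\setminus\{r_t\}$, and $\lambda_t=P_t/P_{r_t-1}\in(0,1]$ is the weight of the removed example. As in [4], the *removal damage* is

$$
\Psi_t=\lambda_t^2+2\lambda_t-2\lambda_t\langle f_t'',z_{r_t}\rangle .
$$

By the Cauchy–Schwarz inequality,

$$
\Psi_t\le\lambda_t^2+2\lambda_t\bigl(1+\|f_t''\|\bigr). \tag{2.3}
$$

The three versions differ only in how they choose $\phi_t$ and $r_t$.

## 3. The Cost of Shrinking and Removal

We track the squared distance from the hypothesis to $g$. Denote its change in the shrinking step by

$$
S_t=\|f_t''-g\|^2-\|f_t'-g\|^2 .
$$

The first lemma is the bookkeeping of [4] in condensed form.

**LEMMA 3.1.** *For any choice of the coefficients $\phi_t$ and the indices $r_t$, and for any $g\in\mathcal H_K$,*

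$$
M\le\|g\|^2+2\sum_t\ell_t^\star+\sum_t\Psi_t+\sum_tS_t .
$$

*Proof.* Let $h_t=1-\langle g,z_t\rangle$. Expanding the squares, and using $\|z_t\|\le1$ and $\langle f_t,z_t\rangle\le0$, gives

$$
\begin{aligned}
\|f_t'-g\|^2-\|f_t-g\|^2&=\|z_t\|^2+2\langle f_t-g,z_t\rangle\;\le\;2h_t-1,\\
\|f_{t+1}-g\|^2-\|f_t''-g\|^2&=\lambda_t^2\|z_{r_t}\|^2-2\lambda_t\langle f_t''-g,z_{r_t}\rangle\;\le\;\Psi_t-2\lambda_th_{r_t}.
\end{aligned}
$$

Add these two lines to the definition of $S_t$ and sum over $t$. The distances telescope to $\|f_{M+1}-g\|^2-\|g\|^2$, and hence

$$
-\|g\|^2\le-M+\sum_t(\Psi_t+S_t)+2\sum_t(h_t-\lambda_th_{r_t}).
$$

Each example is removed at most once, with weight at most $1$. Thus each $h_i$ has a total coefficient in $[0,1]$ in the last sum, and that sum is at most $\sum_i\max\{0,h_i\}=\sum_i\ell_i^\star$. □

The second lemma bounds the cost of shrinking, whatever the norm of the hypothesis.

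**LEMMA 3.2.** *For any $f,g\in\mathcal H_K$ and $\phi\in(0,1]$,*

$$
\|\phi f-g\|^2-\|f-g\|^2\le\tfrac12\|g\|^2\log(1/\phi).
$$

*Proof.* Let $u=e^{-s}f$. Then

$$
\frac{d}{ds}\|u-g\|^2=2\langle u,g\rangle-2\|u\|^2=\tfrac12\|g\|^2-\tfrac12\|2u-g\|^2\le\tfrac12\|g\|^2 . \tag{3.1}
$$

Integrate from $s=0$ to $s=\log(1/\phi)$. □

## 4. The Basic Forgetron

The basic Forgetron removes the oldest example, $r_t=\min I_t$, whenever $t>B$. On every round it uses the coefficient

$$
\phi_t=\min\bigl\{\sqrt\rho,\;U/\|f_t'\|\bigr\},
$$

where $U/0=\infty$. Both costs can then be bounded round by round, which gives Thm. 5.1 of [4].

**THEOREM 4.1.** *Let $B\ge83$ and let $g\in\mathcal H_K$ satisfy $\|g\|\le U$. Then the basic Forgetron satisfies*

$$
M\le2\|g\|^2+4\sum_{t=1}^T\ell_t^\star .
$$

*Proof.* By Lemma 3.2 and Eq. (2.1), scaling $f_t'$ by $\sqrt\rho$ adds at most $1/64$ to the squared distance from $g$. Any further shrinking passes only through points $u$ with $\|u\|\ge U\ge\|g\|$, where the derivative $2\langle u,g\rangle-2\|u\|^2$ in Eq. (3.1) is non-positive. Hence $S_t\le1/64$.

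An example is scaled $n$ times before it is removed, so $\lambda_t\le\rho^{n/2}=1/\sqrt n$. Since $\|f_t''\|\le U$, Eq. (2.3) gives

$$
\Psi_t\le\frac1n+\frac2{\sqrt n}+\frac1{2\sqrt{\log n}} .
$$

The right-hand side decreases in $n$ and is below $0.468<15/32$ at $n=84$. Thus $\Psi_t+S_t\le1/2$ on every round, and Lemma 3.1 gives the bound. □

## 5. The Self-Tuned Forgetron

The self-tuned Forgetron sets $\phi_t=1$ for $t\le B$. For $t>B$ it takes $r_t=\min I_t$ and lets $\phi_t$ be the largest number in $(0,1]$ for which

$$
\Psi_1+\dots+\Psi_t\le\frac{15}{32}\,t. \tag{5.1}
$$

This is the rule of [4, Eq. (6.2)], which the pseudo-code there evaluates by the quadratic formula. With the past and $r_t$ fixed, $\Psi_t$ is a polynomial in $\phi_t$ that vanishes at $0$. By induction, the largest such number exists and Eq. (5.1) holds on every round.

If $\phi_t<1$, then Eq. (5.1) is an equality, since otherwise $\phi_t$ could be increased. Subtracting Eq. (5.1) for round $t-1$ yields

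$$
\phi_t<1\quad\Longrightarrow\quad t>B,\quad r_t=\min I_t,\quad\text{and}\quad\Psi_t\ge\frac{15}{32}. \tag{5.2}
$$

The total removal damage is bounded by construction, so it remains to bound the total shrinking. The next lemma is the main step. It involves neither $g$ nor $U$.

**LEMMA 5.1.** *If $B\ge83$, then $P_t\ge\rho^t$ for all $t$.*

*Proof.* Suppose not, and let $t$ be the first round with $P_t<\rho^t$. For $1\le i\le t$ we have $P_{i-1}\ge\rho^{i-1}$, so the weights in Eq. (2.2) satisfy

$$
\frac{P_t}{P_{i-1}}<\rho^{\,t-i+1}. \tag{5.3}
$$

Taking $i=t$ shows that $\phi_t<1$, so Eq. (5.2) applies. In particular, $r_t$ is the smallest of $n$ distinct indices not exceeding $t$, and so $t-r_t+1\ge n$. Eq. (5.3) and the triangle inequality now give

$$
\lambda_t<\rho^n=\frac1n,\qquad 1+\|f_t''\|\le1+\rho+\rho^2+\dots=\frac1{1-\rho}.
$$

Therefore, by Eq. (2.3),

$$
\Psi_t\le\frac1{n^2}+\frac2{n(1-\rho)} .
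$$

For $n\ge84$ we have $\log n>4.43$ and $x=(\log n)/n<0.053$. Hence

$$
n(1-\rho)=n(1-e^{-x})\ge(1-x/2)\log n>4.3 .
$$

It follows that $\Psi_t<84^{-2}+2/4.3<0.466<15/32$, which contradicts Eq. (5.2). □

We can now prove the main theorem of [4], their Thm. 6.2.

**THEOREM 5.2.** *Let $B\ge83$ and let $g\in\mathcal H_K$ satisfy $\|g\|\le U$. Then the self-tuned Forgetron satisfies*

$$
M\le2\|g\|^2+4\sum_{t=1}^T\ell_t^\star .
$$

*Proof.* By Lemma 3.2, Lemma 5.1, and Eq. (2.1),

$$
\sum_tS_t\le\tfrac12\|g\|^2\log(1/P_M)\le\tfrac12\|g\|^2M\log(1/\rho)=\frac{\|g\|^2}{U^2}\cdot\frac M{32}.
$$

Substituting this bound and Eq. (5.1) into Lemma 3.1 gives

$$
\left(17-\frac{\|g\|^2}{U^2}\right)\frac M{32}\le\|g\|^2+2\sum_t\ell_t^\star . \tag{5.4}
$$

Since $\|g\|\le U$, the left-hand side is at least $M/2$. □

The assumption $\|g\|\le U$ was used only in the last line. Eq. (5.4) thus holds for every $g\in\mathcal H_K$, and it bounds $M$ whenever $\|g\|<\sqrt{17}\,U$.

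## 6. Greedy Removal

The greedy Forgetron differs from the self-tuned one only in its choice of $r_t$. It finds the index in $I_t$ whose removal damage would be smallest if $\phi_t$ were $1$. If that damage is at most $15/32$, it removes this index. Otherwise it removes $\min I_t$. In both cases, $\phi_t$ is the largest number in $(0,1]$ that satisfies Eq. (5.1).

**COROLLARY 6.1.** *Thm. 5.2 and Eq. (5.4) also hold for the greedy Forgetron.*

*Proof.* In the first case, the value $1$ satisfies Eq. (5.1), so $\phi_t=1$. Hence $\phi_t<1$ still forces $r_t=\min I_t$, and Eq. (5.2) follows as before. The proofs of Lemma 5.1 and Thm. 5.2 use the choice of $\phi_t$ and $r_t$ only through Eq. (5.1) and Eq. (5.2). □

## 7. Discussion

We have recovered the mistake bounds for all three Forgetron algorithms from three short lemmas. The squared-distance potential, the quantity $\Psi_t$, and the pairing of each insertion with the later removal all come from [4]. So does the estimate of $\Psi_t$ in Sec. 4, and we claim no new idea for that section. The factor $\frac12$ in Lemma 3.2 is also latent in [4]. The proof of their Lemma 4.2 reaches the coefficient $(1-\phi)/(1+\phi)$, which is at most $\frac12\log(1/\phi)$, and then weakens it to $1-\phi$.

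The new ingredient is Lemma 5.1, together with the observation that this factor $\frac12$ makes it sufficient. The original proof proceeds as follows:

1. It sorts the rounds into three classes by the positions of $f_t'$ and $f_t''$ relative to the ball of radius $U$, and proves a shrinking lemma for each class [4, Lemmas 4.1–4.3].
2. It replaces $\phi_t$ by a piecewise-defined surrogate $\Phi_t$, and relates $\Phi_t$ to the oldest weight through a further case analysis [4, Lemma 6.1].
3. It bounds $\prod_t\Phi_t$ from below by $\rho^{M/2}$, using a strong induction that peels off one active set at a time.

Lemma 5.1 instead bounds the product of the actual coefficients by $\rho^M$. The exponent is twice as large, and Lemma 3.2 pays for this exactly. The three classes, the surrogate, and the peeling argument are then unnecessary. In contrast to the approach of [7], we need no regularized objective, no reduction to online convex optimization, and no regret theorem for inexact gradients. We also obtain the original constants for the data-dependent shrinking rule itself.

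Eq. (5.4) enlarges the admissible radius by a constant factor, but the radius remains of order $\sqrt{B/\log B}$. A different deterministic algorithm reaches order $\sqrt B$ [5]. Our argument does not decide whether the self-tuned Forgetron does so as well.
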